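\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[inline]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\lp}{\ell_p}
\newcommand{\LC}{\mathcal L_p^{C}}
\newcommand{\LS}{\mathcal L_p^{SC}}
\newcommand{\G}{\mathbf G}
\newcommand{\K}{\mathbf K}
\newcommand{\bS}{\mathbf S}
\newcommand{\M}{\mathbf M}
\newcommand{\GK}{\mathcal G_{\K}}
\newcommand{\T}{\mathcal T}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bd}{\mathbf d}
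\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bo}{\bm\omega}
\newcommand{\bxi}{\bm\xi}
\newcommand{\zero}{\mathbf 0}
\DeclareMathOperator{\sat}{sat}

\title{Complete Parameterizations of the Nonlinear Systems\\ Stabilized by an Arbitrary Causal Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model learned from closed-loop data should be stabilized by the controller that generated the data. The Internal Controller Identification (ICI) parameterization of Meroi et al.\ describes all such discrete-time models when the controller is $\lp$-stable and incrementally $\lp$-stable. We remove both hypotheses. Given any causal controller, possibly unstable and discontinuous, and one strictly causal plant that it stabilizes, we parameterize all and only the stabilized plants. The model saturates a free operator at a radius found by minimizing a stable envelope over the possible noise histories. This description is redundant; a separate, set-theoretic argument gives a horizon-preserving bijection with the stable operators. For time-invariant state-space loops with finite $\lp$ gain, $p<\infty$, we give a finite-dimensional version that requires a nominal loop of this kind but no observer. Its parameters are a window length and an unconstrained static map. Every choice is stabilized with finite gain, and every plant stabilized with finite gain is reproduced once the window is long enough. Finally, we construct a three-state piecewise affine controller of gain at most one for which no Borel interconnection of finitely many copies of stable or unconstrained parameters yields all and only the stabilized plants.
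\end{abstract}

\section{Introduction}

Many systems can only be observed while a controller regulates them. A successful experiment then supplies a piece of prior knowledge: the unknown plant is stabilized by that controller. For linear systems, the dual-Youla parameterization builds this knowledge into the model class, by indexing the stabilized plants with a free stable transfer function~\cite{hansen,forssell}. Its nonlinear extensions, and those of the primal problem in which the plant is known, follow two main routes.

\textit{Internal-model methods} place a copy of the known system around a stable parameter. They rely on incremental stability of that system, possibly after a preliminary feedback~\cite{desoer,anantharam}, and have recently been adapted to neural control design~\cite{galimberti,tutorial}. Meroi, Boroujeni, Massai and Ferrari-Trecate~\cite{meroi} developed the dual construction, called Internal Controller Identification (ICI). Their main theorem, which is our starting point, gives a bijection between stable operators and stabilized plants for controllers that are stable and incrementally stable.

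\textit{Factorization and observer methods} allow the known system to be unstable. They start from a coprime factorization or a stable kernel representation~\cite{dasgupta,paice,fujimoto,fujimotoID}, whose existence is a hypothesis. The closest state-space result is Theorem~3 of Barbara, Wang, Megretski and Manchester~\cite{barbara}. It parameterizes finite-gain loops given a contracting and Lipschitz observer, and its converse also requires the nominal partner of the known system to be stable. A local result for state feedback appears in~\cite{furieri}.

Both routes reconstruct a signal that stays small whenever the disturbances are small. Controllers with quantizers, relays or switching logic may amplify an arbitrarily small measurement error, so such a reconstruction cannot be taken for granted. We know of no complete parameterization that covers an arbitrary causal controller.

\medskip\noindent\textbf{Contributions.}
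We work in discrete time, with strictly causal plants and a controller that stabilizes a given nominal plant. Specifically:
\begin{enumerate*}[label=(\roman*)]
\item we parameterize all and only the stabilized plants, with no stability, continuity or measurability assumption on the controller (Theorem~\ref{thm:main}), and extend the result to arbitrary families of controllers;
\item we show that a horizon-preserving bijection between stable operators and stabilized plants exists in the same generality (Theorem~\ref{thm:bij});
\item for time-invariant state-space loops with finite $\lp$ gain, $p<\infty$, we give a complete family of finite-dimensional, time-invariant models that uses no observer and no stability constraint on the trainable map (Theorem~\ref{thm:fd});
\item we prove that, for some controller, no Borel interconnection of finitely many parameter blocks achieves~(i) (Theorem~\ref{thm:nogo}).
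\end{enumerate*}

Several ingredients come from earlier work. Bounding a free network by a stable magnitude is the idea of the magnitude-and-direction policies of~\cite{mad} and of the decomposition in~\cite{massai}, where the disturbance can be reconstructed. Minimizing over the disturbances that explain a record is the principle of minimum-energy and moving-horizon estimation~\cite{mortensen,rao}. Using closed-loop maps as parameters is the viewpoint of~\cite{galimberti,meroi}. The proof of Theorem~\ref{thm:fd} uses Datko's averaging argument~\cite{datko} and the non-conservatism of finite-step small-gain conditions~\cite{geiselhart}, and that of Theorem~\ref{thm:nogo} uses the classical complexity of well-founded trees~\cite{kechris}.

\subsection{Notation}
We write $\N=\{0,1,\dots\}$ and let $\ell$ denote the sequences $\bx=(x_0,x_1,\dots)$ with values in a Euclidean space, whose dimension is clear from the context. The norm $|\cdot|$ of a tuple is the sum of the norms of its components. We fix $1\le p\le\infty$. The symbols $\lp$ and $\|\cdot\|_p$ have their usual meaning, $x_{i:j}=(x_i,\dots,x_j)$, and $\|\bx\|_{p,T}$ is the $p$-norm of $x_{0:T}$. An operator $\mathbf Q:\ell\to\ell$ is \emph{causal} if its output at time $t$ has the form $Q_t(x_{0:t})$, and \emph{strictly causal} if it has the form $Q_t(x_{0:t-1})$. The maps $Q_t$ are arbitrary. The causal and strictly causal operators that map $\lp$ into $\lp$ are called \emph{stable} and form the sets $\LC$ and $\LS$. For $\rho\ge0$, we set $\sat(w,\rho)=w$ if $|w|\le\rho$, and $\sat(w,\rho)=\rho w/|w|$ otherwise.

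\section{Problem formulation}

\subsection{Closed-loop system dynamics}
A \emph{plant} is a strictly causal operator $\G$, with input $u_t\in\R^{d_u}$ and noise-free output $z_t\in\R^{d_y}$. It is connected to a causal controller $\K$ through
\begin{equation}\label{eq:loop}
\mathrm{CL}[\G,\K]:\qquad \bz=\G(\bu),\qquad \by=\bz+\bv,\qquad \bu=\K(\by)+\br,
\end{equation}
where $\br$ is the excitation and $\bv$ is the measurement noise. We call $\bd=(\br,\bv)$ the disturbance. For every $\bd\in\ell$, computing $z_t,y_t,u_t$ in this order gives the unique solution of~\eqref{eq:loop}.

\begin{definition}[Stabilized plants~\cite{meroi}]
The set $\GK$ consists of the plants for which $\bd\in\lp$ implies $\bu,\by\in\lp$ in~\eqref{eq:loop}.
\end{definition}

\begin{assumption}\label{ass}
A nominal plant $\G^\circ\in\GK$ is given.
\end{assumption}

Such a plant exists unless $\GK$ is empty. If $\K\in\LC$, one can take $\G^\circ=\zero$. We will use the following observation twice.

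\begin{lemma}\label{lem}
Let $(\bu,\by,\bz)$ solve~\eqref{eq:loop} for some plant and some $\bd\in\lp$. If $\bz=\G^\circ(\bu+\ba)+\bb$ with $\G^\circ\in\GK$ and $\ba,\bb\in\lp$, then $\bu,\by\in\lp$.
\end{lemma}
\begin{proof}
The pair $(\bu+\ba,\by)$ solves $\mathrm{CL}[\G^\circ,\K]$ for the disturbance $(\br+\ba,\bv+\bb)\in\lp$.
\end{proof}

\subsection{Parameterization objective}
We seek a family of models that contains every element of $\GK$ and nothing else. The ICI model of a strictly causal operator $\bS$ is defined by
\begin{equation}\label{eq:ici}
\bz=\bS(\bo),\qquad \bo=\bu-\K(\bz).
\end{equation}
Theorem~1 and Corollary~1 of~\cite{meroi} state that~\eqref{eq:ici} is a bijection from $\LS$ onto $\GK$ if $\K\in\LC$ has a finite incremental $\lp$ gain. The next proposition shows how little these hypotheses can be relaxed without changing the architecture.

\begin{proposition}\label{prop}
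The model~\eqref{eq:ici} belongs to $\GK$ for every $\bS\in\LS$ if and only if $\K(\zero)\in\lp$ and $\K(\bz+\bv)-\K(\bz)\in\lp$ for all $\bz\in\ell$ and $\bv\in\lp$.
\end{proposition}
\begin{proof}
The two conditions imply $\K\in\LC$. In closed loop they also give $\bo=\br+\K(\bz+\bv)-\K(\bz)\in\lp$, and hence $\bz,\by,\bu\in\lp$.

Conversely, $\bS=\zero$ gives $\K\in\LC$. Suppose that $\bo=\K(\bz+\bv)-\K(\bz)\notin\lp$ for some $\bz\in\ell$ and $\bv\in\lp$. Let $S_t$ take the value $z_t$ at $\omega_{0:t-1}$ and vanish elsewhere. Every $\lp$ input differs from $\bo$ and thus has a finitely supported image, so $\bS\in\LS$. Under the disturbance $(\zero,\bv)$, the loop has noise-free output $\bz$. Stability gives $\bz\in\lp$, and then $\K\in\LC$ gives $\bo\in\lp$, a contradiction.
\end{proof}

\begin{example}[Quantized feedback]\label{ex}
Let $K_t$ round the scalar $y_t$ toward zero, so that $\K$ has gain one. Take $S_0=0$ and $S_t=-\omega_{t-1}$, together with $\br=(-1,0,0,\dots)$ and $v_t=-2^{-t-1}$. By induction, $\omega_t=-1$ and $z_{t+1}=1$ for all $t$. For $p<\infty$, the ICI model of this stable linear operator is therefore not stabilized.
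\end{example}

Three obstacles have to be overcome:
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} \textbf{Noise amplification:} the internal copy of $\K$ need not cancel the external one up to an $\lp$ error.
\item\label{c2} \textbf{Unstable controllers:} the zero plant need not be stabilized.
\item\label{c3} \textbf{Unbounded memory:} an operator parameter need not have a finite-dimensional realization.
\end{enumerate}
Section~\ref{sec:env} resolves~\ref{c1} and~\ref{c2}. Section~\ref{sec:fd} resolves all three for finite-gain state-space loops.

\section{Envelope ICI framework}\label{sec:env}

\subsection{Parameterization of stabilized systems}
The model does not see the noise, but it knows that the true disturbance is one of those that explain its own input and output. It can therefore respect a bound that depends on the true disturbance by respecting that bound for every explanation.

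There are two parameters. The first is any strictly causal operator $\bS$ from $\R^{d_u}$-valued to $\R^{d_u}\times\R^{d_y}$-valued sequences. The second is an \emph{envelope} $\M\in\LS$, which maps disturbances to scalar sequences. The model $\hat\G[\bS,\M]:\bu\mapsto\bz$ is defined by $\bo=\bu-\K(\bz)$ and
\begin{subequations}\label{eq:env}
\begin{align}
\rho_t&=\inf_{v'_{0:t-1}}\Bigl|M_t\bigl(u_{0:t-1}-K_{0:t-1}(z_{0:t-1}+v'_{0:t-1}),\;v'_{0:t-1}\bigr)\Bigr|,\label{eq:radius}\\
(a_{t-1},b_t)&=\sat\bigl(S_t(\omega_{0:t-1}),\rho_t\bigr),\\
z_t&=G^\circ_t(u_{0:t-1}+a_{0:t-1})+b_t.
\end{align}
\end{subequations}
The value $a_{-1}$ is discarded. The recursion is explicit and $0\le\rho_t<\infty$, so it defines a strictly causal operator.

\begin{theorem}\label{thm:main}
Let $\K$ be any causal operator satisfying Assumption~\ref{ass}.
\begin{enumerate}[label=\textbf{T.\arabic*}]
\item\label{t1} \emph{(Sufficiency.)} For every strictly causal $\bS$ and every $\M\in\LS$, we have $\hat\G[\bS,\M]\in\GK$. Moreover, for every disturbance in $\ell$, its closed loop satisfies
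\begin{equation}\label{eq:dom}
|(a_{t-1},b_t)|\le|M_t(r_{0:t-1},v_{0:t-1})|,\qquad t\in\N.
\end{equation}
\item\label{t2} \emph{(Necessity.)} For every $\G\in\GK$ there are $\bS,\M\in\LS$ such that $\hat\G[\bS,\M]=\G$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact gains]\label{cor:gain}
Let $\K\in\LC$, take $\G^\circ=\zero$ and omit $\ba$, so that $z_t=\sat(S_t(\omega_{0:t-1}),\rho_t)$. The models with a given envelope $\M$ are exactly the plants whose closed loop satisfies $|z_t|\le|M_t(r_{0:t-1},v_{0:t-1})|$ for all $t$ and all $\bd$. In particular, a plant satisfies $\|\bz\|_p\le\gamma\|\bd\|_p+\beta$ for all $\bd\in\lp$ if and only if it has a representation whose envelope satisfies $\|\M(\bd)\|_p\le\gamma\|\bd\|_p+\beta$ for all $\bd\in\lp$.
\end{corollary}

\begin{corollary}[Families of controllers]\label{cor:fam}
Let $\mathcal K$ be a nonempty set of causal controllers, all of which stabilize $\G^\circ$. Give each $\K\in\mathcal K$ its own envelope, let $\rho_t$ be the infimum over $\mathcal K$ of the radii~\eqref{eq:radius}, and compute $\bo$ with one fixed member of $\mathcal K$. The resulting models are all and only the plants in $\bigcap_{\K\in\mathcal K}\GK$.
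\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove~\ref{t1}. In closed loop, $\bu-\K(\bz+\bv)=\br$. Choosing $v'=v$ in~\eqref{eq:radius} gives $\rho_t\le|M_t(r_{0:t-1},v_{0:t-1})|$, and~\eqref{eq:dom} follows. If $\bd\in\lp$, then $\ba,\bb\in\lp$, and Lemma~\ref{lem} applies.

We turn to~\ref{t2}. Let $\bu^\circ$ and $\bz^\circ=\G^\circ(\bu^\circ)$ be the signals of $\mathrm{CL}[\G^\circ,\K]$ for $\bd=\zero$. Both are in $\lp$. Define a strictly causal operator $\mathbf W$ by
\[
W_t(u_{0:t-1})=\bigl(u^\circ_{t-1}-u_{t-1},\;G_t(u_{0:t-1})-z^\circ_t\bigr),
\]
with the first component equal to zero at $t=0$. Let $\mathbf U(\br,\bv)$ be the signal $\bu$ in $\mathrm{CL}[\G,\K]$, and set
\[
\bS(\bo)=\mathbf W(\mathbf U(\bo,\zero)),\qquad \M(\br,\bv)=|\mathbf W(\mathbf U(\br,\bv))|,
\]
where the norm is taken at each time. These operators are strictly causal because $\mathbf U$ is causal, and they are stable because $\G\in\GK$.

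Fix any $\bu\in\ell$ and let $\bz=\G(\bu)$. For every $\bv'\in\ell$, the triple $(\bu,\bz+\bv',\bz)$ solves~\eqref{eq:loop} for the disturbance $(\bu-\K(\bz+\bv'),\bv')$. By uniqueness,
\begin{equation}\label{eq:key}
\mathbf U\bigl(\bu-\K(\bz+\bv'),\bv'\bigr)=\bu .
\end{equation}
Assume inductively that the model output equals $z_k$ for $k<t$, and that $a_k=u^\circ_k-u_k$ for $0\le k<t-1$. With $\bv'=\zero$, \eqref{eq:key} gives $S_t(\omega_{0:t-1})=W_t(u_{0:t-1})$. With general $\bv'$, it shows that every term in the infimum~\eqref{eq:radius} equals $|W_t(u_{0:t-1})|$. The saturation is therefore inactive, and $(a_{t-1},b_t)=W_t(u_{0:t-1})$. The model output is $G^\circ_t(u^\circ_{0:t-1})+z_t-z^\circ_t=z_t$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Every model satisfies the pointwise bound, by the proof of~\eqref{eq:dom}. Conversely, let $\G$ satisfy it, and take $\bS=\G\circ\mathbf U(\cdot,\zero)$. By~\eqref{eq:key}, every disturbance appearing in~\eqref{eq:radius} produces the same closed-loop output $G_t(u_{0:t-1})$. Hence $\rho_t\ge|G_t(u_{0:t-1})|$, and the same induction shows that the model equals $\G$. For the last statement, take $\M=|\G\circ\mathbf U|$.
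\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fam}]
In the loop with $\K\in\mathcal K$, the radius is at most the one associated with $\K$, so the proof of~\ref{t1} applies. For the converse, construct $\mathbf W$ and $\bS$ with the fixed member. Construct each envelope from this same $\mathbf W$ and the map $\mathbf U$ of its own controller. By~\eqref{eq:key}, all the radii equal $|W_t(u_{0:t-1})|$.
\end{proof}

\begin{remark}[Relation to ICI]
In the proof of Corollary~\ref{cor:gain}, $\bS=\G(\mathbf I-\K\G)^{-1}$ is the ICI operator of~\cite{meroi}. Thus ICI is the case in which the saturation never acts. In general $\bo$ need not lie in $\lp$, which is harmless because only saturated signals reach the loop. Since~\eqref{eq:dom} holds along every trajectory, it also applies to each realization of persistent random noise.
\end{remark}

\subsection{A bijective parameterization}
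Different pairs $(\bS,\M)$ can give the same plant. We now show that the one-to-one correspondence of~\cite[Corollary~1]{meroi} also extends to every controller, together with its compatibility with finite horizons. The construction is set-theoretic and is not intended for computation.

\begin{theorem}\label{thm:bij}
Under Assumption~\ref{ass}, there is a bijection $\Theta:\LS\to\GK$, with parameters of the same input and output dimensions as the plants, such that for every $T$ two parameters agree up to time $T$ if and only if their images do.
\end{theorem}

\begin{proof}
Consider two loops $j=1,2$, with controllers $\K^1=\zero$, $\K^2=\K$ and nominal plants $\mathbf N^1=\zero$, $\mathbf N^2=\G^\circ$. Note that $\mathcal G_{\K^1}=\LS$. We write $i$ for the index other than $j$. Let $X_t$ be the set of all maps $(\R^{d_u})^t\to\R^{d_y}$, so that a plant is an element of $\prod_tX_t$. The space of $\lp$ disturbances has the cardinality of the continuum, so we can fix a surjection $c\mapsto\bd(c)$ from $\R^{d_u}$ onto it.

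We match plants $\G^1$ and $\G^2$ one time step at a time, starting with $G^2_0=G^1_0$. Suppose that they are matched up to time $t-1$, which determines both loops up to that time. For $c\in\R^{d_u}$, define the following objects.
\begin{itemize}
\item $E^j_t(c)$ is the value of $\|(\bu,\by)\|_{p,t-1}$ in loop $j$ under the disturbance $\bd(c)$.
\item \emph{Probe $c$} is the run of loop $j$ with $\br=(c,0,0,\dots)$ and $\bv=\zero$. Different probes have different values of $u_0$.
\item $n^j_t(c)$ is the number of times $k\in\{1,\dots,t-1\}$ at which $|y_k|\ge k$ on probe $c$.
\end{itemize}
Call probe $c$ of loop $j$ \emph{flagged} at time $t$ if $E^i_t(c)>n^j_t(c)$. Let $B^j_t\in X_t$ equal a fixed vector of norm $t+1$ on the input histories of flagged probes, and equal $N^j_t$ elsewhere. The map
\[
F^j_t(g)=B^j_t+2^{-t}\frac{g}{1+|g|}
\]
is an injection of $X_t$ into itself. The Cantor--Schr\"oder--Bernstein construction gives a bijection $\Theta_t$ of $X_t$ such that every $g$ satisfies $\Theta_t(g)=F^2_t(g)$ or $g=F^1_t(\Theta_t(g))$. Set $G^2_t=\Theta_t(G^1_t)$. Each $\Theta_t$ depends only on the matched past. We therefore obtain a bijection $\Theta$ of the set of all plants, with the stated horizon property.

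It remains to show that $\G^1$ is stabilized in its loop if and only if $\G^2$ is. Say that loop $j$ \emph{follows} at time $t$ if $G^j_t=F^j_t(G^i_t)$. At every $t\ge1$, at least one loop follows. If loop $j$ follows while its probe $c$ is flagged, then $|y_t|\ge t$ on that probe, and $n^j_{t+1}(c)=n^j_t(c)+1$. We derive two implications.

(a) \emph{If loop $j$ follows infinitely often and $\G^j$ is stabilized, then $\G^i$ is stabilized.} Each probe of loop $j$ has a bounded output, so $n^j_t(c)$ is eventually constant. Probe $c$ is therefore unflagged at all large times at which loop $j$ follows. Thus the nondecreasing sequence $E^i_t(c)$ is bounded along a subsequence, and hence bounded. This holds for every $c$, so it covers every $\lp$ disturbance.

(b) \emph{If loop $j$ follows at all large times and $\G^i$ is stabilized, then $\G^j$ is stabilized.} Now $E^i_t(c)$ is bounded in $t$, and every late flag increases $n^j_t(c)$. Each probe is therefore flagged only finitely often. An input $\bu$ shares its initial value with exactly one probe, so $|G^j_t(u_{0:t-1})-N^j_t(u_{0:t-1})|\le2^{-t}$ for all large $t$. Lemma~\ref{lem} with $\ba=\zero$ gives the claim.

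If both loops follow infinitely often, apply (a) to each of them. Otherwise one loop follows at all large times, and (a) and (b) give the equivalence.
\end{proof}

\section{Finite-dimensional parameterization without an observer}\label{sec:fd}

The infimum in~\eqref{eq:radius} involves the whole past. For finite-gain loops, we replace it by a fixed function of a moving window. Throughout this section $p<\infty$, and the plant and the controller have time-invariant realizations
\begin{equation}\label{eq:ss}
x_{t+1}=f(x_t,u_t),\quad z_t=h(x_t),\qquad \xi_{t+1}=f_K(\xi_t,y_t),\quad u_t=h_K(\xi_t,y_t)+r_t,
\end{equation}
with $y_t=z_t+v_t$. The state spaces are finite-dimensional, and the four maps are arbitrary.

\begin{definition}[Finite-gain stabilization]
The plant $(f,h)$ is \emph{stabilized with gain} $\gamma\ge1$ if, for all $x_0$, $\xi_0$ and $\bd\in\lp$,
\begin{equation}\label{eq:gain}
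\|(\bx,\bxi,\bu,\bz)\|_p\le\gamma\bigl(|x_0|+|\xi_0|+\|\bd\|_p\bigr).
\end{equation}
\end{definition}

By Young's inequality, this includes every loop in which these signals obey an exponential input-to-state bound with linear gain, and in particular every internally stable linear loop. Taking zero data in~\eqref{eq:gain} shows that all four maps vanish at the origin.

\subsection{The window model}
Let a nominal plant $(f^\circ,h^\circ)$ be stabilized with gain $\gamma^\circ$, and set $\varepsilon=1/(6+4\gamma^\circ)$. For an integer $L\ge1$, define
\begin{equation}\label{eq:mu}
\mu_L(u_{1:L},z_{1:L})=\inf_{\xi_1,\,y_{1:L}}\Bigl\{\varepsilon|\xi_1|+L\sum_{k=1}^L\bigl(|u_k-h_K(\xi_k,y_k)|+|y_k-z_k|\bigr)\Bigr\},
\end{equation}
where $\xi_{k+1}=f_K(\xi_k,y_k)$. This function measures how far a window is from a trajectory of the controller that starts near the origin. Given any map $F:\R^n\times\R^{d_u}\to\R^n\times\R^{d_u}\times\R^{d_y}$, consider the model
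\begin{equation}\label{eq:fd}
\begin{aligned}
z_t&=h^\circ(x^\circ_t)+b_t,\\
\rho_{t+1}&=\varepsilon|\rho_{t+1-L}|+\mu_L(u_{t+1-L:t},\,z_{t+1-L:t}),\\
(x_{t+1},a_t,b_{t+1})&=\sat\bigl(F(x_t,u_t),\rho_{t+1}\bigr),\\
x^\circ_{t+1}&=f^\circ(x^\circ_t,u_t+a_t).
\end{aligned}
\end{equation}
It is a time-invariant plant. Its state at time $t$ consists of $x^\circ_t$, $x_t$, $b_t$, and the stored values $\rho_{t+1-L:t}$, $u_{t+1-L:t-1}$ and $z_{t+1-L:t-1}$.

\begin{theorem}\label{thm:fd}
Let $1\le p<\infty$, and let $(f^\circ,h^\circ)$ be stabilized with gain $\gamma^\circ$ by the controller in~\eqref{eq:ss}.
\begin{enumerate}[label=\textbf{T.\arabic*},start=3]
\item\label{t3} \emph{(Sufficiency.)} For all $L$, $n$ and $F$, the model~\eqref{eq:fd} is stabilized with a finite gain that depends only on $\gamma^\circ$, $L$ and $p$.
\item\label{t4} \emph{(Necessity.)} Let $(f,h)$ be stabilized with gain $\gamma$, let $L\ge(18\gamma^4/\varepsilon)^p$, and take
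\[
F(x,u)=\bigl(f(x,u),\,-u,\,h(f(x,u))\bigr).
\]
For every initial plant state $\bar x$, there is an initial model state from which~\eqref{eq:fd} and the plant have the same output for every input $\bu\in\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with~\ref{t3}. Let $\beta$ be the sum of $|\xi_0|$, $\|\bd\|_p$ and the norm of the initial model state. Let $R_T$ be the $p$-norm of $\rho_{1:T}$, with $R_0=0$. Constants denoted by $C$ depend only on $\gamma^\circ$, $L$ and $p$.

Fix $T$. Let $\ba'$ agree with $\ba$ up to time $T-1$, let $\bb'$ agree with $\bb$ up to time $T$, and let both vanish afterwards. Then $\|\ba'\|_p\le R_T$ and $\|\bb'\|_p\le|b_0|+R_T$. Up to time $T$, the signals $(\bx^\circ,\bxi,\bu+\ba',\bz-\bb')$ solve the nominal loop with disturbance $(\br+\ba',\bv+\bb')$. The nominal gain bound and the triangle inequality give
\begin{equation}\label{eq:nom}
\|(\bx^\circ,\bxi,\bu,\bz)\|_{p,T}\le(\gamma^\circ+1)(\beta+2R_T).
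\end{equation}
For $1\le t<L$, choose a zero initial state and a zero sequence $y$ in~\eqref{eq:mu}. Together with~\eqref{eq:nom} at $T=t-1$, this gives $\rho_t\le C(\beta+R_{t-1})$. By induction, $R_{L-1}\le C\beta$. For $t\ge L$, choose the actual controller trajectory in~\eqref{eq:mu} to obtain
\[
\rho_t\le\varepsilon|\rho_{t-L}|+\varepsilon|\xi_{t-L}|+L\sum_{k=t-L}^{t-1}|d_k|.
\]
For $T\ge L$, Minkowski's inequality and~\eqref{eq:nom} now give
\[
R_T\le R_{L-1}+\varepsilon(|\rho_0|+R_T)+\varepsilon(\gamma^\circ+1)(\beta+2R_T)+L^2\|\bd\|_p\le C\beta+\tfrac12R_T,
\]
because $\varepsilon(3+2\gamma^\circ)=1/2$. Hence $R_T\le2C\beta$ for all $T$, and~\eqref{eq:nom} bounds $\bx^\circ,\bxi,\bu,\bz$. For $t\ge1$, both $|x_t|$ and $|b_t|$ are at most $\rho_t$. The remaining states are delayed copies of $\rho$, $u$ and $z$. This proves~\ref{t3}.

For~\ref{t4}, initialize the model with $x^\circ_0=0$, $x_0=\bar x$ and $b_0=h(\bar x)$. Set the stored inputs and outputs to zero, and all stored radii to $L|\bar x|/\varepsilon$. Fix $\bu$, and let $\bx,\bz$ denote the trajectory of the \emph{plant} from $\bar x$. Extend $x,u,z$ by zero to negative times, and compute $\rho_t$ from these signals by the second line of~\eqref{eq:fd}. We claim that
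\begin{equation}\label{eq:claim}
\eta_t:=|x_t|+|u_{t-1}|+|z_t|\le\rho_t,\qquad t\ge1.
\end{equation}
Given~\eqref{eq:claim}, induction shows that the saturation never acts. Then $a_t=-u_t$, $x^\circ_t=0$ and $b_t=z_t$, which proves~\ref{t4}.

Fix $t\ge1$ and any candidate $(\xi_{t-L},y_{t-L:t-1})$ in the infimum that defines $\rho_t$. On this window, set
\[
d_k=\bigl(u_k-h_K(\xi_k,y_k),\;y_k-z_k\bigr),\qquad \chi_k=|x_k|+|\xi_k|,\qquad D=\sum_{k=t-L}^{t-1}|d_k|.
\]
These signals satisfy the closed-loop equations, except that for $t<L$ the plant state jumps from $f(0,0)=0$ to $\bar x$ at time zero. Continue the closed loop with zero disturbance from time $t$ on; this leaves $\eta_t$ unchanged. Let $D'=D+|\bar x|$ if $t<L$, and $D'=D$ otherwise. With $\Gamma=3\gamma^2$, for every $k$ in the window,
\begin{equation}\label{eq:restart}
\text{the $p$-norm of $(x,\xi,u,z)$ on $[k,\infty)$ is at most }\Gamma(\chi_k+D').
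\end{equation}
For $k\ge0$, this follows from~\eqref{eq:gain} and time invariance. For $k<0$, apply~\eqref{eq:gain} to the trajectory without the jump. It shows that both $|\xi_0|$ and the norm on $[k,-1]$ are at most $\gamma(\chi_k+D)$. The norm on $[0,\infty)$ is then at most $\gamma(|\bar x|+\gamma(\chi_k+D)+D)$. Adding the two bounds gives~\eqref{eq:restart}.

Apply~\eqref{eq:restart} at the start of the window. Among its $L$ instants there is some $k$ with $\chi_k\le\Gamma L^{-1/p}(\chi_{t-L}+D')$. Applying~\eqref{eq:restart} again at this $k$ gives
\[
\eta_t\le2\Gamma(\chi_k+D')\le2\Gamma^2L^{-1/p}(\chi_{t-L}+D')+2\Gamma D'\le\varepsilon\chi_{t-L}+LD',
\]
since the bound on $L$ implies $2\Gamma^2L^{-1/p}\le\varepsilon$ and $\varepsilon+2\Gamma\le L$. Taking the infimum over the candidates yields
\[
\eta_t\le\mu_L(u_{t-L:t-1},z_{t-L:t-1})+
\begin{cases}L|\bar x|,&t<L,\\ \varepsilon|x_{t-L}|,&t\ge L.\end{cases}
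\]
The last term is at most $\varepsilon\rho_{t-L}$. For $t\le L$ this follows from the initialization, and for $t>L$ from~\eqref{eq:claim} at time $t-L$. This proves~\eqref{eq:claim} by induction.
\end{proof}

\subsection{Unconstrained optimization of the map $F$}
Theorem~\ref{thm:fd} allows $F$ to be any neural network, with no condition on its weights. The gain bound is common to all weights, so it holds at every iteration of training. The function $\mu_L$ does not depend on $F$. As an infimum of $L$-Lipschitz functions, it is $L$-Lipschitz even when the controller is discontinuous. The model is therefore locally Lipschitz whenever $F$, $f^\circ$ and $h^\circ$ are.

\begin{remark}[Evaluation of $\mu_L$]
For a linear controller, \eqref{eq:mu} is a convex program. For a static controller, such as the quantizer of Example~\ref{ex}, it equals $L$ times the sum of the distances from the points $(z_k,u_k)$ to the graph of $h_K$. In general it is a nonconvex problem of fixed size. The proof of~\ref{t3} uses only upper bounds on $\mu_L$, so any nonnegative function below $\mu_L$ preserves stability, although it may lose~\ref{t4}. The value returned by a local solver is an upper bound and is not covered by the theorem.
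\end{remark}

\section{Limits of finite interconnections}

ICI runs its parameter on a single signal, whereas~\eqref{eq:radius} evaluates the envelope on a continuum of signals. We show that, for the full class $\GK$, finitely many signals cannot suffice. Sequence spaces carry the product topology. Recall that an \emph{analytic} set is a projection of a Borel set. Analytic sets are closed under finite intersections, projections and continuous preimages~\cite[Section~14]{kechris}.

\begin{definition}[Finite interconnection]
A finite interconnection consists of the following data.
\begin{enumerate}[label=(\roman*)]
\item Finitely many parameters $\mathbf Q^1,\dots,\mathbf Q^k$ of fixed dimensions. Each ranges over all causal operators, all strictly causal operators, $\LC$, or $\LS$.
\item Finitely many blocks $\bw^i=\mathbf Q^{\pi(i)}(\be^i)$, $i=1,\dots,m$, each of which is a copy of a parameter.
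\item A fixed analytic set $\mathcal J$ of tuples $(\bu,\bz,\be^1,\bw^1,\dots,\be^m,\bw^m)$, called the wiring.
\end{enumerate}
For given parameters, the \emph{behavior} is the set of pairs $(\bu,\bz)$ that extend to a tuple in $\mathcal J$ satisfying the block equations. The interconnection is \emph{certified} for $\K$ if every behavior is the graph of a plant in $\GK$.
\end{definition}

The wiring may contain hidden signals, implicit equations, and any Borel operators with unlimited memory. For a Borel controller, ICI is the case $\mathcal J=\{\be=\bu-\K(\bw),\ \bz=\bw\}$. Factorization and observer architectures with Borel components are also of this form.

For $\theta\in[0,1)$, let $\G^\theta$ be the two-state piecewise affine plant with $\phi_0=\theta$, $g_0=1$ and
\[
\phi_{t+1}=2\phi_t\bmod1,\qquad
g_{t+1}=\begin{cases}2g_t,&u_t=0,\\0,&u_t\ne0,\end{cases}\qquad
z_t=\begin{cases}g_t,&\phi_t\ge1/2,\\-g_t,&\phi_t<1/2.\end{cases}
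\]

\begin{theorem}\label{thm:nogo}
There is a single-input single-output, time-invariant, piecewise affine controller $\K$ with three states and $|K_t(y_{0:t})|\le|y_t|$ such that, for every $1\le p\le\infty$, every finite interconnection certified for $\K$ misses some plant $\G^\theta\in\GK$.
\end{theorem}

\begin{proof}
We show that the zero-input responses of a finite interconnection form an analytic set, while those of the stabilized plants encode a set that is not analytic.

\emph{Step 1: the controller.} At time zero, the controller outputs $0$ and stores $q=y_0$ if $y_0\in[0,1)$, and $q=0$ otherwise. It also sets a register to $\xi_1=q$. Let $s_t=+$ if $y_t>0$, and $s_t=-$ otherwise. For $t\ge1$, the controller acts as follows:
\[
\begin{array}{c|c|l}
(s_{t-1},s_t)&\xi_{t+1}&K_t\\\hline
(+,+)&2\xi_t-1&0\\
(+,-)&2\xi_t&0\\
(-,+)&\xi_t&0\\
(-,-)&q&y_t\text{ if }\xi_t\in[0,1),\text{ and }0\text{ otherwise}
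\end{array}
\]
The states are $q$, $\xi_t$ and $s_{t-1}$, with a third value of the last state marking the initial instant. This realization is time-invariant and piecewise affine, and $|K_t|\le|y_t|$.

Every $q\in[0,1)$ has a unique binary expansion with infinitely many zeros, which we write as $1^{\alpha_1}0\,1^{\alpha_2}0\cdots$. This defines a bijection $q\mapsto\alpha(q)$ from $[0,1)$ onto $\N^{\N}$. Encode a nonempty word $\sigma=(n_1,\dots,n_k)$ over $\N$ by the string of signs
\[
+^{n_1+1}\,-\,+^{n_2+1}\,-\,\cdots\,+^{n_k+1}\,-\,-.
\]
Suppose that this code arrives right after a pair $(-,-)$, so that the register starts from $q$. The register then undergoes $\xi\mapsto2\xi-1$ for each digit $1$, and $\xi\mapsto2\xi$ for each digit $0$, of $1^{n_1}0\cdots1^{n_k}0$. Either map keeps a point of $[0,1)$ in $[0,1)$ exactly when the corresponding digit is its leading digit, and then removes that digit. Neither map sends an outside point into $[0,1)$. Consequently, the controller outputs $y_t$ at the last instant of the code if $\sigma$ is a prefix of $\alpha(q)$. All its other outputs during the code are zero.

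\emph{Step 2: encoding trees.} A \emph{tree} is a set of finite words over $\N$ that is closed under taking prefixes. It is \emph{well-founded} if no element of $\N^\N$ has all its prefixes in it. Trees form a Polish space, with the topology of pointwise convergence of indicator functions. The trees that are not well-founded form a complete analytic set~\cite[Theorem~27.1]{kechris}. That set is therefore not Borel, and by Souslin's theorem the well-founded trees do not form an analytic set. From now on we exclude the tree of all words, which is not well-founded. The remaining trees form an open subset.

Fix a list in which every nonempty word appears infinitely often. Given a tree $\T$, delete its words from the list and concatenate the codes of the remaining ones. Let $\bz^\T$ have the resulting signs and $|z^\T_t|=2^t$. The map $\T\mapsto\bz^\T$ is continuous. Reading $+$ as $1$ and $-$ as $0$ gives the binary expansion, with infinitely many zeros, of a number $\theta(\T)\in[0,1)$, and $\G^{\theta(\T)}(\zero)=\bz^\T$.

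Suppose that $\T$ is not well-founded. Choose $q$ so that all prefixes of $\alpha(q)$ lie in $\T$, and set $\bv=(q-z^\T_0,0,0,\dots)$. By Step~1, the controller driven by $\bz^\T+\bv$ outputs zero after the first code. Hence $\br=-\K(\bz^\T+\bv)\in\lp$. For any plant with $\G(\zero)=\bz^\T$, this disturbance produces $\bu=\zero$ and an unbounded output. No such plant belongs to $\GK$.

Suppose instead that $\T$ is well-founded, and consider the loop of $\G^{\theta(\T)}$ with $\bd\in\lp$. Assume that $\bu=\zero$. Then $\by=\bz^\T+\bv$ eventually has the signs of $\bz^\T$, because $\bv$ is bounded. Whatever the stored value $q$, some nonempty prefix of $\alpha(q)$ lies outside $\T$, and its code occurs infinitely often. By Step~1, $\K(\by)=-\br$ is unbounded, a contradiction. Thus some $u_t$ is nonzero, and $\bz$ is finitely supported. It follows that $\by\in\lp$, and then $\bu\in\lp$ because $|K_t|\le|y_t|$. Hence $\G^{\theta(\T)}\in\GK$.

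\emph{Step 3: zero-input responses.} Fix a finite interconnection. Signals $(\be^i,\bw^i)_{i=1}^m$ satisfy the block equations for some admissible parameters if and only if two conditions hold:
\begin{enumerate}[label=(\alph*)]
\item if $\pi(i)=\pi(j)$ and $\be^i,\be^j$ agree up to time $t$ (up to $t-1$ for a strictly causal parameter), then $w^i_t=w^j_t$;
\item for each block with a stable parameter, $\be^i\in\lp$ implies $\bw^i\in\lp$.
\end{enumerate}
Both conditions are clearly necessary. For sufficiency, give each parameter the prescribed values on the histories of its block inputs, and the value zero elsewhere. This is consistent by~(a). An input that differs from the finitely many block inputs has a finitely supported image, so~(b) gives stability where it is required.

Conditions (a) and (b) are Borel, since $\lp$ is a countable union of closed sets in the product topology. Let $Z$ be the set of signals $\bz$ such that $(\zero,\bz)$ belongs to some behavior. Then $Z$ is a projection of the intersection of $\mathcal J$ with a Borel set, and so it is analytic.

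If the interconnection were certified and represented every $\G^\theta\in\GK$, Step~2 would show that $\bz^\T\in Z$ exactly when $\T$ is well-founded. The well-founded trees would then form a continuous preimage of an analytic set, which is impossible.
\end{proof}

\begin{remark}
The controller of Theorem~\ref{thm:nogo} is stable, so Theorem~\ref{thm:main} applies to it with $\G^\circ=\zero$. There is no conflict with Theorem~\ref{thm:fd}, which concerns only loops satisfying~\eqref{eq:gain}.
\end{remark}

\section{Conclusions and future work}
The plants stabilized by a causal controller can be completely parameterized from a single nominal plant, without any regularity of the controller. For the full class, this cannot always be done by a Borel interconnection of finitely many parameter blocks. For time-invariant state-space loops with finite $\lp$ gain, $p<\infty$, a finite window suffices, and the trainable part is an unconstrained static map.

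These results are structural: we have not studied statistical consistency or numerical performance. The bound on the window length is not optimized, and evaluating the radius may require global optimization. Natural next steps are efficient lower bounds on $\mu_L$ for specific controller classes, and a finite-dimensional parameterization for loops with nonlinear gains.

\end{document}
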